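# Large denominators in the all-different system with the inclusion property and bounded variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the inclusion property, the convex hull of solutions to a system of all-different constraints has a totally dual integral description similar to that of a polymatroid. We determine how far this description is from being box-totally dual integral. For at most two constraints, the intersection of the convex hull with an integer box is integral. For $m\ge 3$ constraints on the domain $\{1,\dots,d\}$, $d\ge 10$, we prove that the largest denominator of a vertex, over all such systems and boxes, is $(\log\min\{m,d\})^{\Theta(d)}$. It is therefore exponential for three constraints, and it is $2^{\Theta(d\log\log d)}$ when $m$ is unrestricted. For unrestricted $m$, optimizing over the integer points of the intersection is strongly NP-hard. We also show that a known extension to convex and concave right-hand sides fails if the two functions are compared only on the set sizes that occur in the system.

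*Keywords:* all-different constraint, box-total dual integrality, fractional vertex, subdeterminant

*MSC:* 90C10, 90C27, 90C57

## 1. Introduction

An all-different constraint requires some discrete variables to take pairwise distinct values. In integer programming models these variables often have individual lower and upper bounds, which may express release dates and deadlines or may result from branching. It is thus useful to know whether a good linear description of all-different constraints remains good when bounds are added.

Let $[n]=\{1,\dots,n\}$, and let $N_1,\dots,N_m$ be sets with union $N=[n]$. For an integer $d\ge\max_i|N_i|$, we consider the system

$$\{x_j : j\in N_i\}_{\neq},\quad i\in[m], \tag{1}$$

$$x_1,\dots,x_n\in[d]. \tag{2}$$

Write $x(S)=\sum_{j\in S}x_j$, $f(k)=k(k+1)/2$ and $g(k)=k(d+1)-f(k)$. All solutions to (1)–(2) belong to the polytope $P$ defined by

$$x(S)\ge f(|S|),\quad S\subseteq N_i,\ i\in[m], \tag{3}$$

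$$x(S)\le g(|S|),\quad S\subseteq N_i,\ i\in[m]. \tag{4}$$

Williams and Yan [13] proved that $P$ is the convex hull of (1)–(2) when $m=1$. Magos et al. [11] obtained the same conclusion under the *inclusion property*. This means that $N$ can be partitioned into nonempty sets $T$ and $U$ so that the sets $T_i=N_i\cap T$ satisfy $T_1\supseteq\dots\supseteq T_m$ and the sets $U_i=N_i\cap U$ are pairwise disjoint. By extending the greedy algorithm for polymatroids, Di Summa [4] showed that (3)–(4) is then totally dual integral. He also raised the question of deriving this from the theory of submodular functions, and showed that the direct attempt fails.

The classical submodular systems have a stronger property. They are *box-totally dual integral*: total dual integrality survives the addition of arbitrary rational bounds on the variables [6, 9] (see also [2]). With integer data, their intersection with any *integer box* $B=\{x:a\le x\le b\}$, $a,b\in\mathbb Z^n$, is therefore integral. This applies to (3)–(4) when $m\le2$, since $P$ is then an intersection of two generalized polymatroids [9]. To our knowledge, the effect of bounds has not been studied for $m\ge3$.

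In this note we show that the theorem of [4] cannot be strengthened in this direction, and we measure the failure. The *denominator* of a rational vector $x$ is the least positive integer $q$ such that $qx$ is integer. Let $\delta(m,d)$ be the largest denominator of a vertex of $P\cap B$, over all systems (1)–(2) with the inclusion property and at most $m$ constraints, and over all integer boxes $B$. The number of variables is not restricted. We prove that there is an absolute constant $c>0$ such that, for $m\ge3$ and $d\ge10$,

$$(\log\mu)^{cd}\le\delta(m,d)\le(1+\log\mu)^{2d},\qquad \mu=\min\{m,d\}. \tag{5}$$

All logarithms are in base 2. We stress that our results concern the linear formulation: an integer point of $P$ need not satisfy (1), even when $m=1$.

The logarithm in (5) appears because the tight constraints of $P$ behave like rectangles on a planar point set. For the lower bound we use Roth's orthogonal functions [12], as Chazelle [1] did for range searching, to obtain incidence matrices with large determinant. A large determinant does not by itself give a large denominator, and the main step is to convert one into the other with only a constant loss in the exponent.

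The upper bound is proved in Section 2. In Section 3 we construct faces of $P\cap B$ with prescribed equations. This gives exponential denominators for $m=3$, a universality theorem and NP-hardness. The lower bound in (5) is completed in Section 4. Section 5 deals with the more general right-hand sides of [4], for which we give a fractional example without any added bounds.

## 2. Upper bound on the denominators

Assume that the inclusion property holds. Given $x\in P$, order $N$ by nondecreasing value of $x$, breaking ties arbitrarily. In this section, prefixes, suffixes and intervals refer to this order. A set $S\subseteq N_i$ is *lower tight* if $x$ satisfies (3) for $S$ with equality, and *upper tight* if it satisfies (4) with equality.

**Lemma 1.** *Let $x\in P$ and $i\in[m]$. There are pairwise disjoint intervals of $N_i$, called blocks, such that $x$ has integer sum on each block and every lower or upper tight subset of $N_i$ is a union of blocks.*

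*Proof.* Let $S\subseteq N_i$ be lower tight, with $|S|=s$. For $j\in S$ and $k\in N_i\setminus S$, inequalities (3) for $S\setminus\{j\}$ and $S\cup\{k\}$ give $x_j\le s$ and $x_k\ge s+1$. Hence $S$ is a prefix of $N_i$. Symmetrically, every upper tight set is a suffix.

The tight sets thus form two chains, each starting with the empty set. If no lower tight set meets an upper tight set, take as blocks the differences of consecutive sets in each chain.

Otherwise, let a lower tight set $S$ meet an upper tight set $S'$. Put $s=|S|$, $s'=|S'|$ and $\nu=|N_i|$, so that $s+s'>\nu$. Applying (3) to $N_i\setminus S'$ and (4) to $N_i\setminus S$, we get

$$g(s')+f(\nu-s')\le x(N_i)\le f(s)+g(\nu-s). \tag{6}$$

The leftmost expression minus the rightmost one equals $(s+s'-\nu)(d-\nu)\ge0$. So equality holds in (6), and $x(N_i)$ is an integer. Now cut $N_i$ at the end of every prefix with integer sum. The resulting intervals have the required properties. ☐

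**Theorem 2.** *Assume the inclusion property, and let $h$ be the number of distinct nonempty sets among $T_2,\dots,T_m$. Let $x$ be a vertex of $P\cap B$ for an integer box $B$. If $h\le1$, then $x$ is integer. Otherwise its denominator is at most $(1+\lfloor\log h\rfloor)^{2|T_2|}$.*

*Proof.* Let $J$ be the set of fractional coordinates of $x$. No bound on a variable in $J$ is tight. By Lemma 1, $x$ is therefore determined by its coordinates outside $J$ and by its sums on the blocks of $N_1,\dots,N_m$. Hence the incidence matrix of blocks versus elements of $J$ has a nonsingular submatrix $M$ of order $|J|$. Since $Mx_J$ is integer, the denominator of $x$ divides $|\det M|$.

A variable outside $T_2$ belongs to only one constraint, so its column has a single nonzero entry. (For $m=1$, put $T_2=\varnothing$.) Expanding along these columns, we obtain a matrix $M'$ of order $k\le|T_2|$, with columns in $T_2$ and $|\det M'|=|\det M|$. If $k=0$ we are done. Otherwise $h\ge1$.

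List the distinct nonempty sets among $T_2,\dots,T_m$ as $W_1\subset\dots\subset W_h$, and put $W_0=\varnothing$. Each row of $M'$ is the incidence vector, restricted to the columns of $M'$, of the intersection of some $W_l$ with an interval of $N$.

Let $r=1+\lfloor\log h\rfloor$. For $0\le s<r$, call the sets

$$W_{(a+1)2^s}\setminus W_{a2^s},\qquad a=0,1,\dots,\lfloor h/2^s\rfloor-1,$$

the *$s$-strips*. For fixed $s$ they are pairwise disjoint. By the binary expansion of $l$, the set $W_l$ is a disjoint union of strips, with at most one $s$-strip for each $s$. Thus

$$M'=M_0+\dots+M_{r-1},$$

where every nonzero row of $M_s$ describes an interval of a single $s$-strip. If its columns are listed strip by strip, $M_s$ has consecutive ones in every row. It is therefore totally unimodular.

By linearity in the rows, $\det M'$ is a sum of $r^k$ determinants in which each row is taken from one of the matrices $M_s$. Group the rows of such a determinant according to $s$ and apply the Laplace expansion. This gives at most $r^k$ terms, each equal up to sign to a product of minors of $M_0,\dots,M_{r-1}$. Hence $|\det M'|\le r^{2k}$, which is 1 when $h=1$. ☐

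Since $h\le\min\{m-1,d\}$ and $|T_2|\le d$, this proves the upper bound in (5). It also recovers integrality for $m\le2$.

## 3. Layered matrices and fractional vertices

A $0/1$ matrix with $t$ columns is *three-sided* if its columns can be given positive integer *levels* $\ell_1,\dots,\ell_t$ so that each row is the incidence vector of a set

$$\{j\in I:\ell_j\ge\theta\}.$$

Here $I\subseteq[t]$ is a nonempty interval and $\theta$ is a positive integer. We call them the *interval* and the *threshold* of the row. The matrix is *$m$-layered* if there is such a representation in which all levels and thresholds belong to $[m]$ and rows with equal thresholds have disjoint intervals.

We first show that every layered system of equations occurs on a face of some $P\cap B$.

**Lemma 3.** *Let $A$ be an $m$-layered matrix with $t$ columns, let $d\ge2t$, and let $b$ be an integer vector such that $Q=\{y\in[0,1]^t:Ay=b\}$ is nonempty. There exist a system (1)–(2) with the inclusion property, $m$ constraints, $T=[t]$ and $n\le2mt$, an integer box $B$, and a face $F$ of $P\cap B$, such that*

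$$y_j=x_j-(2j-1),\quad j\in[t], \tag{7}$$

*defines a bijection from $F$ onto $Q$. Its inverse is affine with integer coefficients.*

*Proof.* Define $T_i=\{j\in[t]:\ell_j\ge i\}$, and impose $2j-1\le x_j\le2j$ for $j\in[t]$.

Fix $i\in[m]$. The intervals of the rows with threshold $i$, together with the singletons they leave uncovered, form a partition $\mathcal I_i$ of $[t]$. For $I\in\mathcal I_i$, let $D_I=\bigcup_{j\in I}\{2j-1,2j\}$, and let $\sigma_I$ be the sum of the elements of $D_I$. Introduce a set $U_{i,I}$ of $2|I|-|I\cap T_i|\ge1$ new variables, and define

$$N_{i,I}=(I\cap T_i)\cup U_{i,I},\qquad N_i=\bigcup_{I\in\mathcal I_i}N_{i,I}.$$

Then $|N_{i,I}|=|D_I|$ and $|N_i|=2t$, and the inclusion property holds. The bounds on the new variables are as follows.

- If $I$ is the interval of a row with right-hand side $b_{i,I}$, fix the variables in $U_{i,I}$ to integers that differ pairwise by at most one and whose sum is
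$$\sigma_I-\sum_{j\in I\cap T_i}(2j-1)-b_{i,I}. \tag{8}$$
- If $I=\{j\}$ is uncovered and $j\notin T_i$, fix the two new variables to $2j-1$ and $2j$.
- If $I=\{j\}$ is uncovered and $j\in T_i$, let the new variable range in $[2j-1,2j]$.

Let $F$ consist of the points of $P\cap B$ such that

$$x(N_{i,I})=\sigma_I,\quad I\in\mathcal I_i,\ i\in[m]. \tag{9}$$

For fixed $i$, these equations say that every union of the first few sets $N_{i,I}$, taken from left to right, is lower tight. Hence $F$ is a face. For $x\in B$ and $y$ given by (7), equations (9) say exactly that $Ay=b$ and that each new variable of the third kind equals $2j-y_j$.

It remains to prove that, for $y\in Q$, the point $x$ determined in this way belongs to $P$. It suffices to show that its restriction to each $N_{i,I}$ lies in the convex hull $\Pi$ of the bijections $N_{i,I}\to D_I$. Indeed, its restriction to $N_i$ is then a convex combination of injections into $[d]$.

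The assertion is clear for uncovered singletons. If $I$ is the interval of a row, the restriction of $y$ to $I\cap T_i$ is a convex combination of $0/1$ vectors with $b_{i,I}$ ones. We may thus assume that it is such a vector. Provisionally give the variables in $U_{i,I}$ the values $2j-y_j$ for $j\in I\cap T_i$ and the values $2j-1,2j$ for $j\in I\setminus T_i$. These integers have sum (8) and yield a point of $\Pi$.

As long as two provisional values satisfy $a'\ge a+2$, replace them by $a'-1$ and $a+1$. The new point is a convex combination of the old point and the point obtained by swapping the two values, so it stays in $\Pi$. The sum of squares decreases at each step. The process therefore stops, and it does so at a permutation of the fixed values. Since $\Pi$ is invariant under permutations of coordinates, the proof is complete. ☐

We say that a matrix $A$ with $t\ge2$ columns *has ratio* $\rho$ if

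$$\{(z_1,z_t):Az=0\}=\{(u,\rho u):u\in\mathbb R\}.$$

The next lemma uses the familiar connection between kernel vectors and fractional vertices (see, e.g., [7]).

**Lemma 4.** *Suppose that an $m$-layered matrix $A$ with $t$ columns has a ratio with denominator $q$. For every $d\ge2t$, there are a system with the inclusion property, $m$ constraints and $n\le2mt$, and an integer box $B$, such that some vertex of $P\cap B$ has denominator divisible by $q$.*

*Proof.* Take $z\in\ker A$ with $z_1=1$. Let $y=z-\lfloor z\rfloor$ and $b=Ay=-A\lfloor z\rfloor$. Then $b$ is integer, $y_1=0$, and $y_t$ has denominator $q$.

Define $Q$ as in Lemma 3, and let $y'$ be a vertex of the nonempty face of $Q$ on which the first coordinate is zero. The vector $y'-y$ belongs to $\ker A$ and has first coordinate zero. Hence $y'_t=y_t$. Lemma 3 turns $y'$ into the required vertex. ☐

**Theorem 5.** *For all integers $r\ge1$ and $d\ge8r+2$, there are a system with the inclusion property, three constraints and $n\le24r+6$, and an integer box $B$, such that some vertex of $P\cap B$ has denominator divisible by $2^r$.*

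*Proof.* Take $4r+1$ columns, corresponding in this order to the variables

$$z_0,\ a_1,b_1,c_1,z_1,\ \dots,\ a_r,b_r,c_r,z_r.$$

The columns $b_s$ have level 2 and all other columns have level 3. For $s\in[r]$, take the rows

$$\begin{aligned}
a_s+b_s=0,\quad c_s+z_s&=0 &&\text{(threshold 1)},\\
b_s+c_s&=0 &&\text{(threshold 2)},\\
z_{s-1}+a_s+c_s&=0 &&\text{(threshold 3)}.
\end{aligned}$$

The interval of the last row runs from $z_{s-1}$ to $c_s$. This matrix is 3-layered. The equations are equivalent to $b_s=z_s$, $a_s=c_s=-z_s$ and $z_{s-1}=2z_s$. The ratio is thus $2^{-r}$, and Lemma 4 applies. ☐

With more layers we can encode arbitrary equations. The *weight* of an integer matrix is the sum of the absolute values of its entries.

**Lemma 6.** *Let $A$ be a three-sided matrix with $p\ge0$ rows and $t$ columns. Let $E$ be an integer matrix with $t$ columns, no zero rows and weight $s$. For $v\in\mathbb R^t$, obtain $\hat v\in\mathbb R^{t+2s}$ by replacing each $v_j$ with the run*

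$$(v_j,-v_j,v_j,\dots,-v_j,v_j)$$

*of length $1+2\sum_i|E_{ij}|$. There is a three-sided matrix $A'$ with $t+2s$ columns and at most $p+3s$ rows such that its first $2s$ rows have kernel $\{\hat v:v\in\mathbb R^t\}$, and $A'\hat v=(0,Av,Ev)$ for all $v$.*

*Proof.* Let $L$ be the largest level or threshold of $A$. The first column of run $j$ keeps the level $\ell_j$. Split the other columns of the run into consecutive pairs, and assign $|E_{ij}|$ of these pairs to row $i$ of $E$. Such a pair receives levels $(L+i-1,L+i)$ if $E_{ij}>0$, and $(L+i,L+i-1)$ if $E_{ij}<0$.

For any two consecutive columns in a run, take a row with these two columns as its interval and with threshold 1. These $2s$ rows have the stated kernel. In a vector $\hat v$, each pair of run $j$ has values $(-v_j,v_j)$.

For each row of $A$, keep the threshold and replace the interval by the union of the corresponding runs. Both columns of a pair have level at least $L$, so their contributions cancel. These rows map $\hat v$ to $Av$.

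For row $i$ of $E$, take the interval of all columns and threshold $L+i$. No first column of a run reaches this threshold. A pair assigned to row $i'$ has no column reaching it if $i'<i$, and has two canceling columns if $i'>i$. A pair of run $j$ assigned to row $i$ contributes $\operatorname{sign}(E_{ij})v_j$. The total is $(Ev)_i$. ☐

**Lemma 7.** *A three-sided matrix with $p$ rows is $(p+1)$-layered. If it has $t\ge2$ columns and ratio $\rho$, then for every $r\ge1$ there is a $(p+1)$-layered matrix with $rt$ columns and ratio $(-1)^{r-1}\rho^r$.*

*Proof.* Number the rows so that their thresholds satisfy $\theta_1\le\dots\le\theta_p$. Give row $i$ the new threshold $i+1$, and column $j$ the new level $1+|\{i:\theta_i\le\ell_j\}|$. The matrix is unchanged, all thresholds are distinct, and threshold 1 is unused.

Now place $r$ copies of this representation on consecutive disjoint sets of columns. Join the last column of each copy to the first column of the next copy by a row with threshold 1. The intervals of these rows are disjoint because $t\ge2$. Each copy contributes a factor $\rho$ to the ratio, and each joining row contributes a factor $-1$. ☐

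We obtain a universality theorem, in the spirit of that of De Loera and Onn [3] for three-way transportation polytopes.

**Theorem 8.** *Let $Q_0=\{v\in[0,1]^k:Ev=b\}$ be nonempty, where $E$ is an integer matrix of weight $s$ without zero rows and $b$ is an integer vector. In time polynomial in $k+s$, one can construct a system with the inclusion property, an integer box $B$ and a face $F$ of $P\cap B$ such that a coordinate projection followed by an integer translation maps $F$ bijectively onto $Q_0$. The inverse map is affine with integer coefficients.*

*Proof.* Apply Lemma 6 with a matrix $A$ having no rows. Let $y^0$ be the vector whose runs are $(0,1,0,\dots,1,0)$, and put $b'=A'y^0+(0,b)$. Then $A'y=b'$ if and only if $y=y^0+\hat v$ for some $v$ with $Ev=b$. The entries of this vector are $v_j$ and $1-v_j$, so it lies in the unit cube exactly when $v$ does. The matrix $A'$ is layered by Lemma 7, and Lemma 3 with $d=2(k+2s)$ gives the result. ☐

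**Corollary 9.** *Given a system with the inclusion property and an integer box $B$, with $m$ part of the input, it is strongly NP-hard to minimize a linear function over $P\cap B\cap\mathbb Z^n$.*

*Proof.* Let $E$ be the incidence matrix of an instance of Exact Cover by 3-Sets [8], and let $b$ be the all-one vector. If $Q_0$ is empty, which can be tested by linear programming, there is no exact cover. Otherwise apply Theorem 8. An exact cover exists if and only if $F$ contains an integer point.

Add up the polynomially many inequalities (3) used to define $F$, obtaining $wx\ge w_0$. Then $F$ contains an integer point if and only if the minimum of $wx$ over $P\cap B\cap\mathbb Z^n$ equals $w_0$. All numbers in the construction are polynomially bounded. ☐

### 3.1. A remark

A half-integer vertex already occurs with $d=6$ and eleven variables. Let

$$N_1=\{1,2,3,4,5\},\quad N_2=\{1,2,3,6,7\},\quad N_3=\{1,3,8,9,10,11\}.$$

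The inclusion property holds with $T=\{1,2,3\}$. Let $B$ impose $1\le x_1,x_2,x_3\le6$ and fix

$$(x_4,\dots,x_{11})=(2,3,4,5,2,3,4,5).$$

By sorting its coordinates in each $N_i$, one checks that the point with $(x_1,x_2,x_3)=(3/2,7/2,11/2)$ belongs to $P$. The sets $\{1,2,4,5\}$ and $N_3$ are lower tight, and $\{2,3,6,7\}$ is upper tight. They give $x_1+x_2=5$, $x_1+x_3=7$ and $x_2+x_3=9$. So the point is a vertex of $P\cap B$.

This strengthens the observation in [4, Section 3.1] that $f$ and $g$ need not have suitable supermodular and submodular extensions. Suppose that $P$ were the projection, onto some of the coordinates, of a polyhedron given by a box-totally dual integral system with integer data. Then $P\cap B$ would be a coordinate projection of an integral polyhedron, and hence integral. Thus, even with auxiliary variables, $P$ is not in general a coordinate projection of a polymatroid intersection, a submodular flow polyhedron or a polyhedron with a totally unimodular matrix, when these have integer data.

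## 4. Matching lower bound

By Lemmas 4 and 7, it is enough to find three-sided matrices with $O(s)$ rows and columns whose ratio has denominator $(\log s)^{\Omega(s)}$. We begin with determinants.

A *dominance matrix* is a three-sided matrix in which every interval ends at the last column. The following lemma is a variant of the spectral bound of Chazelle [1], proved by the method of Roth [12]. We include a proof of the form that we need.

**Lemma 10.** *For every sufficiently large integer $h$, there is a square dominance matrix $M$ of order $k$, with $3^h/18\le k\le3^h$, such that $|\det M|\ge h^{k/4}$.*

*Proof.* Let $K=3^h$ and $\Omega=\{0,\dots,K-1\}$. For $j=\sum_{a=0}^{h-1}j_a3^a\in\Omega$, let $j^*=\sum_{a=0}^{h-1}j_a3^{h-1-a}$ be obtained by reversing its ternary digits. Define $\varphi_j:\Omega^2\to\{0,1\}$ by setting $\varphi_j(u,v)=1$ exactly when $u\le j$ and $v\le j^*$.

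A *triadic interval* is an interval of $\Omega$ of length $3^a$, $a\ge1$, that starts at a multiple of $3^a$. For such an interval $I$, let $\psi_I$ be $1$ on its first third, $-1$ on its last third, and $0$ elsewhere. These functions are pairwise orthogonal. Indeed, each has sum zero, and if two distinct triadic intervals meet, the smaller lies within one third of the larger.

Call $a\in[h-1]$ *good for* $j$ if $j_{a-1}=j_a=1$. In this case let $I\ni j$ and $J\ni j^*$ be the triadic intervals of lengths $3^a$ and $3^{h-a}$, and define $\psi_{j,a}(u,v)=\psi_I(u)\psi_J(v)$.

The interval $I$ determines the digits $j_a,\dots,j_{h-1}$, and $J$ determines the other digits. So $j$ is the only index with $(j,j^*)\in I\times J$. In particular, distinct pairs $(j,a)$ give distinct pairs $(I,J)$, and the functions $\psi_{j,a}$ are pairwise orthogonal. Their squared norm is $4K/9$. Moreover,

$$\langle\varphi_i,\psi_{j,a}\rangle=\Big(\sum_{u\le i}\psi_I(u)\Big)\Big(\sum_{v\le i^*}\psi_J(v)\Big)=\begin{cases}K/9,&i=j,\\0,&i\ne j.\end{cases}$$

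For $i=j$, this holds because $j$ and $j^*$ lie in the middle thirds of $I$ and $J$. For $i\ne j$, we have $i\notin I$ or $i^*\notin J$, and the corresponding factor vanishes.

Let $\gamma_j$ be the number of indices good for $j$. Bessel's inequality gives

$$\Big\|\sum_jw_j\varphi_j\Big\|^2\ge\frac K{36}\sum_j\gamma_jw_j^2\qquad\text{for all }w\in\mathbb R^\Omega. \tag{10}$$

The numbers $\gamma_j$ have average $(h-1)/9$ and are at most $h-1$. Hence $X=\{j:\gamma_j\ge(h-1)/18\}$ has size $k\ge K/18$.

Let $\Phi$ be the $K^2\times k$ matrix with columns $\varphi_j$, $j\in X$, in increasing order of $j$. By (10), every eigenvalue of $\Phi^{\mathsf T}\Phi$ is at least $K(h-1)/648$. By the Cauchy–Binet formula, $\det(\Phi^{\mathsf T}\Phi)$ is the sum of the squares of $\binom{K^2}{k}\le(18eK)^k$ minors. Thus some $k\times k$ submatrix $M$ satisfies

$$(\det M)^2\ge\Big(\frac{h-1}{648\cdot18e}\Big)^k\ge h^{k/2}$$

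when $h$ is large. It is a dominance matrix: column $j$ has level $j^*+1$, and row $(u,v)$ has interval $\{j\in X:j\ge u\}$ and threshold $v+1$. ☐

The inverse of a matrix with large determinant may have small denominators, as twice the identity matrix shows. We remove this obstacle by a small perturbation. Perturbations are also used to control invariant factors in [5]. Here we need one that is sparse and does not decrease the absolute value of the determinant.

We use the following theorem of Iwaniec [10]: *there is an absolute constant $C$ such that, for every integer $q\ne0$, any $\lceil C(1+\log|q|)^2\rceil$ consecutive integers include one that is coprime to $q$.*

**Lemma 11.** *Let $k$ be sufficiently large, and let $H$ be a nonsingular integer matrix of order $k$ with entries at most $k^k$ in absolute value. There is a tridiagonal integer matrix $R$, with entries at most $k^5$ in absolute value, such that the leading principal minors $\Delta_1,\dots,\Delta_k$ of $H+R$ satisfy*

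$$\gcd(\Delta_{k-1},\Delta_k)=1,\qquad|\Delta_k|\ge|\det H|.$$

*Proof.* We change the entries of $H$ one at a time, each at most once and by at most $k^5$. For large $k$, every minor encountered has absolute value at most $k!(2k^k)^k\le k^{2k^2}$.

Let $q\ne0$ be such a minor, and let $u,v$ be integers with $\gcd(u,q)=1$. If $u'$ is an inverse of $u$ modulo $q$, then $u\lambda+v\equiv u(\lambda+u'v)\pmod q$. Since $C(1+2k^2\log k)^2\le k^5$ for large $k$, Iwaniec's theorem gives the following fact.

(a) Each of the sets $\{0,\dots,k^5\}$ and $\{-k^5,\dots,0\}$ contains an integer $\lambda$ such that $u\lambda+v$ is coprime to $q$.

The determinant of the whole matrix is an affine function of any single entry. This gives a second fact.

(b) For each entry there is a direction, up or down, in which it can be moved arbitrarily far without decreasing the absolute value of the determinant.

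Every change below is made in the direction given by (b) for the current matrix. This ensures $|\Delta_k|\ge|\det H|$ at the end.

Put $\Delta_0=1$. For $i=1,\dots,k$, we arrange that $\Delta_i\ne0$ and $\gcd(\Delta_{i-1},\Delta_i)=1$, without altering the earlier leading minors. For $i=1$, change entry $(1,1)$ by one if it is zero.

For $i\ge2$, adding $\xi$ to entry $(i-1,i)$ and $\eta$ to entry $(i,i-1)$ turns $\Delta_i$ into

$$(c_1-\Delta_{i-2}\xi)\eta+c_2\xi+c_3$$

for some integers $c_1,c_2,c_3$. Since $\gcd(\Delta_{i-2},\Delta_{i-1})=1$, by (a) we can choose $\xi$ so that the coefficient of $\eta$ is coprime to $\Delta_{i-1}$. After this change, (a) allows us to choose $\eta$ so that $\Delta_i$ is coprime to $\Delta_{i-1}$. Finally, if $\Delta_i=0$, change entry $(i,i)$ by one. This adds $\pm\Delta_{i-1}\ne0$ to $\Delta_i$ and preserves coprimality. ☐

Multiplication by $R$ can be expressed by equations of total weight $O(k\log k)$. This is too expensive to accompany a single use of $M$, but it is negligible if $M$ is used $k$ times. We therefore perturb $M^k$.

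**Lemma 12.** *There is a constant $C_1\ge1$ such that, for every sufficiently large integer $h$, there are a positive integer $k\le3^h$ and a three-sided matrix with at most $C_1k^2$ rows and at most $C_1k^2$ columns whose ratio has denominator at least $h^{k^2/4}$.*

*Proof.* Take $M$ and $k$ from Lemma 10. The entries of $H=M^k$ lie between $0$ and $k^{k-1}$, so Lemma 11 provides a matrix $R$. Consider the following equations in scalar variables $u,w$ and vector variables $z^0,\dots,z^k\in\mathbb R^k$, where $e_k$ is the last unit vector:

$$z^s=Mz^{s-1},\quad s\in[k], \tag{11}$$

$$z^k+Rz^0=ue_k,\qquad w=z^0_k. \tag{12}$$

They give $(H+R)z^0=ue_k$, so they have a unique solution for every $u$. By Cramer's rule, $w=u\Delta_{k-1}/\Delta_k$. The fraction $\Delta_{k-1}/\Delta_k$ is in lowest terms, and

$$|\Delta_k|\ge|\det M|^k\ge h^{k^2/4}.$$

We rewrite (11)–(12) in the form required by Lemma 6. Let $\Lambda$ be the $k\times k$ matrix with ones on and below the diagonal and zeros elsewhere. Introduce vectors $v^s\in\mathbb R^k$, and replace (11) by

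$$Mz^{s-1}+\Lambda v^s=0,\quad s\in[k], \tag{13}$$

$$z^s_i-z^s_{i-1}+v^s_i=0,\quad s,i\in[k], \tag{14}$$

where $z^s_0$ stands for zero. Equations (14) say that $z^s=-\Lambda v^s$, so (13)–(14) is equivalent to (11).

The matrix $(M\ \ \Lambda)$ is three-sided. To see this, give the columns of $\Lambda$ a level at least as large as every threshold of $M$, and extend the interval of row $i$ up to the $i$th column of $\Lambda$.

Distinct values of $s$ in (13) involve disjoint sets of variables. We list the variables of $z^0,v^1,z^1,v^2,\dots,z^{k-1},v^k$ in this order. Then (13) is a three-sided system with $k^2$ rows. We put $u$ before all these variables, and all remaining variables after them, with $w$ last. These additional columns lie outside every interval of (13).

Each of the at most $3k$ nonzero products $R_{ij}z^0_j$ in (12) can be computed from the binary expansion of $|R_{ij}|$ by Horner's rule. This uses $O(\log k)$ new variables, each defined by an equation of weight at most 4. After this substitution, all equations other than (13) have total weight $O(k^2)$, and there are $O(k^2)$ variables.

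Apply Lemma 6, with $A$ given by (13) and $E$ given by the other equations. The resulting matrix has $O(k^2)$ rows and columns. The first and last coordinates of its kernel vectors are $u$ and $w$, so its ratio is $\Delta_{k-1}/\Delta_k$. ☐

**Theorem 13.** *There is an absolute constant $c>0$ such that, for all $m\ge3$ and $d\ge10$, with $\mu=\min\{m,d\}$,*

$$(\log\mu)^{cd}\le\delta(m,d)\le(1+\log\mu)^{2d}\le(\log\mu)^{6d}.$$

*Proof.* The second inequality follows from Theorem 2, and the third holds because $\mu\ge3$. For the first, let $\mu_0$ be a sufficiently large constant.

*Case 1.* Suppose that $\mu\ge\mu_0$. Let $h$ be the largest integer with $2C_19^h\le\mu$. By the choice of $\mu_0$, Lemma 12 applies and $h\ge\sqrt{\log\mu}$. The matrix of that lemma has at most $C_1k^2\le\mu/2\le m-1$ rows. Since $d\ge2C_1k^2$, we have

$$r:=\Big\lfloor\frac d{2C_1k^2}\Big\rfloor\ge\frac d{4C_1k^2}.$$

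Lemma 7 gives an $m$-layered matrix with at most $d/2$ columns whose ratio has denominator at least $h^{rk^2/4}$. By Lemma 4,

$$\delta(m,d)\ge h^{d/(16C_1)}\ge(\log\mu)^{d/(32C_1)}.$$

*Case 2.* Suppose that $\mu<\mu_0$. Since $d\ge10$, Theorem 5 gives

$$\delta(m,d)\ge2^{\lfloor(d-2)/8\rfloor}\ge2^{d/17}\ge(\log\mu)^{d/(17\log\log\mu_0)}.$$

The smaller of the two constants in the exponents serves as $c$. ☐

## 5. Other right-hand sides

We now drop the box and consider the system

$$\alpha(|S|)\le x(S)\le\beta(|S|),\quad S\subseteq N_i,\ i\in[m], \tag{15}$$

where $\alpha$ is convex, $\beta$ is concave and $\alpha(0)=\beta(0)=0$. Theorem 3 of [4] states that, under the inclusion property, (15) is totally dual integral if $\alpha(k)\le\beta(k)$ for all $k\in\mathbb N$.

Only the values $k\le\max_i|N_i|$ occur in (15). Moreover, the functions $f$ and $g$ themselves satisfy $f(k)\le g(k)$ only for $k\le d$. One might therefore expect that it is enough to compare $\alpha$ and $\beta$ on the sizes that occur. This is false.

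**Proposition 14.** *There are two constraints on nine variables with the inclusion property, an integer-valued convex function $\alpha$ and an integer-valued concave function $\beta$, with $\alpha(0)=\beta(0)=0$ and $\alpha(k)\le\beta(k)$ for $k\le\max_i|N_i|$, such that (15) has a fractional vertex. In particular, (15) is not totally dual integral.*

*Proof.* Let $N_1=\{1,2,3,4,5,6\}$ and $N_2=\{1,2,7,8,9\}$, with $T=\{1,2\}$. Consider

$$\bar x=(1/2,\ 5/2,\ 3/2,\ 5,\ 5,\ 5,\ 3,\ 3,\ 9).$$

The following table defines $\alpha$ and $\beta$, which we continue linearly beyond $k=6$. It also shows that $\bar x$ satisfies (15).

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\alpha(k)$ | 0 | 2 | 4 | 9 | 14 | 19 |
| sum of the $k$ smallest entries in $N_1$ | 0.5 | 2 | 4.5 | 9.5 | 14.5 | 19.5 |
| sum of the $k$ smallest entries in $N_2$ | 0.5 | 3 | 6 | 9 | 18 | |
| sum of the $k$ largest entries in $N_1$ | 5 | 10 | 15 | 17.5 | 19 | 19.5 |
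| sum of the $k$ largest entries in $N_2$ | 9 | 12 | 15 | 17.5 | 18 | |
| $\beta(k)$ | 9 | 12 | 15 | 18 | 19 | 20 |

The increments of $\alpha$ are $0,2,2,5,5,5$ and those of $\beta$ are $9,3,3,3,1,1$, so $\alpha$ is convex and $\beta$ is concave. The point $\bar x$ lies on the face defined by

$$x_1+x_3=\alpha(2),\qquad x_2+x_3+x_4+x_5+x_6=\beta(5),\qquad x_4+x_5+x_6=\beta(3),$$

$$x_1+x_2+x_7+x_8=\alpha(4),\qquad x_7+x_8+x_9=\beta(3),\qquad x_9=\beta(1).$$

The first three equations give $x_2-x_1=2$, and the last three give $x_1+x_2=3$. Hence every vertex of this nonempty bounded face has $x_1=1/2$. ☐

Since $\alpha(7)>\beta(7)$, the example does not contradict the theorem of [4] as stated. It shows that values of $\alpha$ and $\beta$ that never occur in the system are an essential part of its hypothesis.

**Remark 15.** *Theorems 2, 5 and 13 remain valid for any fixed domain of $d$ integers $v_1<\dots<v_d$, if $f(k)$ and $g(k)$ are the sums of its $k$ smallest and $k$ largest elements.*

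Only Lemmas 1 and 3 use the values in the domain. In Lemma 1, the bounds $s$ and $s+1$ become $v_s$ and $v_{s+1}$. The difference of the outer expressions in (6) becomes $\sum_{a=\nu-s'+1}^{s}(v_{a+d-\nu}-v_a)$, which is again nonnegative. In Lemma 3, replace the values $2j-1$ and $2j$ by $v_{2j-1}$ and $v_{2j}$, but bound the variable $x_j$, $j\in T$, between $v_{2j-1}$ and $v_{2j-1}+1$. The pair $(v_{2j-1}+y_j,\ v_{2j}-y_j)$ is a convex combination of the two orderings of $v_{2j-1},v_{2j}$, and the rest of the proof is unchanged.
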